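# Simultaneous Passivation of Fault Modes by Lipschitz Input-Output Transformations: A Topological Characterization and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based design for a system that can fault calls for one input-output transformation that passivizes all of its modes. We determine when this is possible for finitely many modes, each given by a quadratic supply rate of signature $(d,d)$ on $d$ inputs and $d$ outputs. We allow all nondegenerate, locally Lipschitz state-space transformations, including nonlinear and time-varying ones. One of them passivizes the modes if and only if some continuous map $K$ on the unit sphere makes every supply rate negative at $(K(y),y)$, and a static transformation then suffices. Our main result is that for every fixed $d\ge44$, no algorithm decides this from rational matrix-valued passivity indices. When all input indices are negative semidefinite, the exact test is that every average of the indices satisfies the matrix form of $\rho\nu<1/4$. For scalar sectors the answer depends on $d$ only through its parity. We also give ten explicit modes on $4n$ channels that can be passivized exactly when $24$ divides $n$, and a case study in which nonlinear transformations tolerate $d$ times more shortage than linear ones.

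## 1 Introduction

Passivity lets a designer certify an interconnection by inspecting its parts, and a part that is not passive can often be repaired by mixing its input and output. Xia et al. (2018) did so for systems of finite gain, and Sharf et al. (2021) for SISO systems with known passivity indices. Sharf and Zelazo (2019) described all constant matrices that turn given scalar indices into prescribed ones. General quadratic supply rates are handled by scattering transformations [Usova et al. (2018); Polushin (2026)]. Ru et al. (2026) developed passivation for matrix-valued indices, which record the directions in which passivity is missing.

The leading application in Sharf and Zelazo (2019) involves several supply rates at once. An agent switches among fault modes, and a single input-output (I/O) transformation must passivize all of them. They express this through nonconvex matrix inequalities, and suggest Kronecker products as a tractable way to satisfy such inequalities. This leaves open when the task is possible at all, and whether nonlinear or dynamic transformations can succeed where matrices fail.

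In this paper, we answer both questions for nondegenerate, locally Lipschitz transformations. We show that simultaneous passivation is equivalent to the existence of a continuous vector field on a sphere that avoids the cones of all the modes. It is also equivalent to stabilization under switching faults by a continuous dynamic controller (Theorem 3.1). The main consequence is that **simultaneous passivation from matrix-valued indices is undecidable, already for 44 channels** (Theorem 5.1). No computable test, whether by matrix inequalities or otherwise, can therefore be exact for this problem.

We also solve two cases explicitly. If no mode has an excess of input passivity in any direction, the modes can be passivized together exactly when each average of their indices can be passivized alone (Theorem 4.1). For scalar sectors, the answer depends on the number of channels only through its parity, and for scalar indices Kronecker products suffice (Theorem 4.2).

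The closest earlier results are the following. Converse theorems for a single sector are given by Khong and van der Schaft (2018) and Cyrus and Lessard (2021), and our Proposition 3.1 is a variant of the extension lemma of the latter. Continuous stabilizers are classically viewed as sections of a set of good controls [Sontag (1999)]. The convex selection in Theorem 4.1 follows Artstein (1983) and Barmish (1985), and Petersen (1985) showed that nonlinear robust controllers can succeed where linear ones fail. On the complexity side, Blondel and Gevers (1993) excluded rational criteria for the simultaneous stabilization of three linear plants, and Ahmadi et al. (2026) proved that output feedback stabilization is strongly NP-hard. Those results concern linear controllers for explicitly given plants, and do not rule out algorithms. Our proof reduces from the extension problem for continuous maps, shown undecidable by Čadek et al. (2014).

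Section 2 formulates the problem and Section 3 proves the characterization. Section 4 derives explicit tests, Section 5 proves undecidability, and Section 6 presents a case study.

**Notation:** $\mathbb S^{d-1}$ is the unit sphere of $\mathbb R^d$, and $\mathbb H\cong\mathbb R^4$ denotes the quaternions. A quadratic form has *signature* $(p,q)$ if it is nondegenerate with $p$ positive and $q$ negative eigenvalues. A map is *homogeneous* if $K(cy)=cK(y)$ for $c\ge0$. We use the theorem of Tarski (1951) that first-order statements about real polynomial inequalities with rational coefficients are decidable.

## 2 Background and Problem Formulation

**Definition 2.1.** A *mode* is a quadratic form $\varphi_i(u,y)$ on $\mathbb R^d\times\mathbb R^d$ of signature $(d,d)$.

By Sylvester's law of inertia, these are exactly the supply rates that some $T\in GL_{2d}(\mathbb R)$ turns into $\tilde u^\top\tilde y$. Thus every mode can be passivized on its own. Scalar passivity indices with $\rho\nu<1/4$ give the mode
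$$\varphi_{\rho,\nu}(u,y)=u^\top y-\nu\|u\|^2-\rho\|y\|^2 .$$
A mode has *matrix-valued indices* $(P,N)$, with $P,N$ symmetric, if it equals
$$u^\top y-u^\top Nu-y^\top Py. \tag{1}$$

Fix modes $\varphi_1,\dots,\varphi_m$ and write $\varphi=\max_i\varphi_i$.

**Definition 2.2.** A possibly time-varying plant with state $x$ is *admissible* if it has a storage function $S\ge0$, with $S(0)=0$, such that
$$S(x(t_1))-S(x(t_0))\le\int_{t_0}^{t_1}\varphi(u,y)\,dt$$
along all trajectories. A matrix $D$ is an *admissible gain* if, for some $i$, $\varphi_i(u,Du)\ge0$ for all $u$.

This includes the fault model of Sharf and Zelazo (2019), in which an agent switches arbitrarily among modes sharing a storage function. A memoryless plant that switches among admissible gains is admissible with $S=0$.

**Definition 2.3.** An *I/O transformation* is a finite-dimensional system
$$\dot z=F(t,z,\tilde u,y),\qquad u=G(t,z,\tilde u,y),\qquad \tilde y=H(t,z,\tilde u,y),\qquad z(0)=0,$$
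with $F,G,H$ locally Lipschitz, which is nondegenerate in the following sense:

- (T1) $G(t,z,\cdot,y)$ is injective for all $(t,z,y)$;
- (T2) $H(0,0,0,y)\ne0$ for $y\neq0$.

It is *linear* if $F,G,H$ are linear in $(z,\tilde u,y)$. It *passivizes the modes* if $\int_0^t\tilde u^\top\tilde y\,dt\ge0$ along every trajectory of its interconnection with any admissible plant started at $x=0$.

Conditions (T1) and (T2) prevent the transformation from simply disconnecting the plant. They hold for every $T\in GL_{2d}(\mathbb R)$ whose upper-left block is invertible.

**Problem 2.1.** Given $\varphi_1,\dots,\varphi_m$, determine whether some I/O transformation passivizes the modes.

The answer will be stated in terms of the following object.

**Definition 2.4.** A *separating field* is a continuous map $K:\mathbb S^{d-1}\to\mathbb R^d$ with
$$\varphi_i(K(y),y)<0\qquad\text{for all } i \text{ and all } y\in\mathbb S^{d-1}.$$
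We always extend $K$ homogeneously to $\mathbb R^d$.

## 3 A Characterization of Simultaneously Passivizable Modes

We first show that constant gains fill the cones of the modes, up to closure.

**Proposition 3.1.** If $\varphi(u,y)\ge0$, then $(u,y)$ is a limit of points $(u_k,D_ku_k)$ with $D_k$ admissible gains.

*Proof.* Say $\varphi_i(u,y)\ge0$, and choose linear coordinates $(a,b)$ in which $\varphi_i=\|a\|^2-\|b\|^2$. The point lies on a subspace $b=Ca$ with $\|C\|\le1$. This subspace is a limit of subspaces $b=C'a$ with $\|C'\|<1$. The latter form an open subset of the Grassmannian, and $\varphi_i\ge0$ on each of them. The claim follows because the subspaces of the form $y=Du$ are dense in the Grassmannian. $\square$

Next, we extract a separating field from any transformation.

**Proposition 3.2.** If an I/O transformation passivizes the modes, then a separating field exists. If the transformation is linear, the field can be chosen linear.

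*Proof.* Let $G_0,H_0$ denote $G,H$ at $t=0$, $z=0$. For small $\eta>0$ and all $y\in\mathbb S^{d-1}$, the map $\tilde u\mapsto-\eta H_0(\tilde u,y)$ is a uniform contraction of the closed unit ball. Its fixed point $p(y)$ is continuous in $y$, and is nonzero by (T2). Hence
$$p(y)^\top H_0(p(y),y)=-\|p(y)\|^2/\eta<0. \tag{2}$$
Put $K(y)=G_0(p(y),y)$. For a linear transformation, $p$ and $K$ are linear.

Suppose that $\varphi(K(y_0),y_0)\ge0$ for some unit vector $y_0$. Extend $G$ to $t<0$ by its value at $t=0$. By (T1) and invariance of domain, $(t,z,\tilde u,y)\mapsto(t,z,G,y)$ is a homeomorphism onto an open set. Write its inverse as $\tilde u=U(t,z,u,y)$.

By Proposition 3.1, there are an admissible gain $D$ and a point $(\bar u,\bar y)=(\bar u,D\bar u)$ arbitrarily close to $(K(y_0),y_0)$. If it is close enough, then $\tilde u=U(0,0,\bar u,\bar y)$ is defined, and $\tilde u^\top H_0(\tilde u,\bar y)<0$ by (2). Peano's theorem gives a local solution of
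$$\dot z=F\big(t,z,U(t,z,\bar u,\bar y),\bar y\big),\qquad z(0)=0.$$
Together with $u\equiv\bar u$, $y\equiv\bar y$ and $\tilde u(t)=U(t,z(t),\bar u,\bar y)$, it is a trajectory of the interconnection with the plant $y=Du$. By continuity, $\tilde u^\top\tilde y<0$ for small $t$, a contradiction. $\square$

This argument only uses the first instants of a trajectory, so one might hope that an adaptive controller could recover after a transient. Under switching faults it cannot. Consider a controller
$$\dot z=F(t,z,y),\qquad u=G(t,z,y)+w,\qquad z(0)=0, \tag{3}$$
with $F,G$ continuous. We say that it *stabilizes the modes* if, for every admissible plant and every closed-loop trajectory with $w\in\mathcal L_2$, we have $y\in\mathcal L_2$ and $z$ is bounded on bounded time intervals.

**Proposition 3.3.** If a controller (3) stabilizes the modes, then a separating field exists.

*Proof.* Suppose there is none. Then for each $(t,z)$, some unit vector $y$ has $\varphi(G(t,z,y),y)\ge0$. By Proposition 3.1 and continuity, there are an admissible gain $D$ and a point $(\bar u,\bar y)=(\bar u,D\bar u)$ with
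$$\tfrac12\le\|\bar y\|\le2,\qquad\|\bar u-G(t,z,\bar y)\|\le\tfrac12e^{-t}.$$

Start from $t_0=0$. At time $t_k$, make this choice for $(t_k,z(t_k))$ and switch the plant to $y=Du$. Hold $(u,y)=(\bar u,\bar y)$ using the disturbance $w=\bar u-G(t,z,\bar y)$. Let $t_{k+1}$ be the first time at which $\|w\|=e^{-t_k}$ or $t=t_k+1$. Then $\|w(t)\|\le e^{1-t}$ throughout.

While $(t,z)$ stays in a compact set, $F$ is bounded and $G$ is uniformly continuous, so $t_{k+1}-t_k$ is bounded away from zero. Hence either $z$ is unbounded on a bounded interval, or the trajectory exists for all time with $\|y\|\ge1/2$. Both contradict stabilization. $\square$

We can now state the characterization.

**Theorem 3.1.** For any finite family of modes, the following are equivalent.

- i) Some I/O transformation passivizes the modes.
- ii) Some controller (3) stabilizes the modes.
- iii) A separating field exists.
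- iv) For all $\rho_\star,\nu_\star$ with $\rho_\star\nu_\star<1/4$, there is a static I/O transformation
$$\begin{bmatrix}\tilde u\\ \tilde y\end{bmatrix}=(M\otimes\mathrm{Id}_d)\begin{bmatrix}u-K(y)\\ y\end{bmatrix}, \tag{4}$$
with $M\in GL_2(\mathbb R)$ and $K$ homogeneous and Lipschitz, such that $\varphi(u,y)\le\varphi_{\rho_\star,\nu_\star}(\tilde u,\tilde y)$ for all $(u,y)$.

Moreover, a linear I/O transformation passivizes the modes if and only if a linear separating field exists.

*Proof.* Propositions 3.2 and 3.3 give i)$\Rightarrow$iii) and ii)$\Rightarrow$iii). Taking $\rho_\star=\nu_\star=0$ gives iv)$\Rightarrow$i).

Assume iii). The defining inequalities are strict, so we may take $K$ smooth on the sphere, and hence Lipschitz on $\mathbb R^d$. The function $\psi(v,y)=\varphi(v+K(y),y)$ is continuous and homogeneous of degree two, and $\psi(0,y)\le-2\varepsilon\|y\|^2$ for some $\varepsilon>0$. The unit vectors $(v,y)$ with $\psi+\varepsilon\|y\|^2\ge0$ form a compact set that misses $v=0$. Therefore, for some $\gamma>0$,
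$$\varphi(u,y)\le\gamma\|u-K(y)\|^2-\varepsilon\|y\|^2. \tag{5}$$
Integrating (5) proves ii) for the controller $u=K(y)+w$.

The forms $\gamma v^2-\varepsilon y^2$ and $\varphi_{\rho_\star,\nu_\star}$ on $\mathbb R^2$ both have signature $(1,1)$. So there is $M\in GL_2(\mathbb R)$ with $\varphi_{\rho_\star,\nu_\star}(M(v,y))=\gamma v^2-\varepsilon y^2$. Its first column can be any vector on which $\varphi_{\rho_\star,\nu_\star}=\gamma$, so we may take $M_{11}\ne0$. Then (4) satisfies (T1) and (T2), and (5) gives iv).

If $K$ is linear, so is (4). With Proposition 3.2, this proves the last claim. $\square$

Under iv), every admissible plant becomes $(\rho_\star,\nu_\star)$-passive with its storage function unchanged, however its modes switch.

**Remark 3.1.** The linear case covers all the matrices considered by Sharf and Zelazo (2019). If $T\in GL_{2d}(\mathbb R)$ maps each cone $\{\varphi_i\ge0\}$ into $\{\tilde u^\top\tilde y\ge0\}$, then every $\varphi_i$ is negative definite on $T^{-1}\{\tilde y=-\tilde u\}$. A small perturbation of this subspace is the graph of a linear separating field.

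**Remark 3.2.** Passivity is a property of trajectories, and Theorem 3.1 does not address the algebraic loop formed with a plant that has feedthrough. Suppose that $K$ is odd, which smoothing can preserve, and that $\rho_\star>0$. Then the loop of (4) with $y=Cx+Du$, where $D$ is an admissible gain, has a solution for all $x$ and $\tilde u$. Indeed, for $Cx=0$ the map $u\mapsto\tilde u$ is odd and homogeneous. It vanishes only at $0$, since $\tilde u=0$ gives $0\le\varphi\le-\rho_\star\|\tilde y\|^2$. By Borsuk's theorem its degree is odd, and the term $Cx$ is only a bounded perturbation. The fields constructed in Theorems 4.1, 4.2 and 5.1 are odd, so these theorems remain true if such solvability is required. We do not claim that the solution is unique.

## 4 Explicit Tests

### 4.1 Input Passive-Short Modes

We call a mode *input passive-short* if $\varphi_i(u,0)\ge0$ for all $u$. For (1), this means $N\le0$. The condition holds whenever the mode is a supply rate of some plant without feedthrough, as one sees by applying a constant input from rest for a short time.

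**Theorem 4.1.** Input passive-short modes can be passivized by one I/O transformation if and only if every convex combination $\sum_i\lambda_i\varphi_i$ has $d$ negative eigenvalues. For matrix-valued indices with all $N_i\le0$, this says that all eigenvalues of
$$\Big(\sum_i\lambda_iN_i\Big)\Big(\sum_i\lambda_iP_i\Big)$$
are smaller than $1/4$, for every probability vector $\lambda$.

*Proof.* Let $\psi$ be a quadratic form with $\psi(u,0)\ge0$. We claim that it has $d$ negative eigenvalues if and only if
$$\text{for every } y\neq0 \text{ there is } u \text{ with } \psi(u,y)<0. \tag{6}$$
A negative definite subspace meets $\{y=0\}$ trivially. So its dimension is at most $d$, and if it equals $d$ then (6) holds. Conversely, by compactness of the sphere, (6) persists for $\psi+\varepsilon\|u\|^2$ with small $\varepsilon>0$. The minimizer of this form over $u$ is linear in $y$, and $\psi$ is negative definite on its graph. This proves the claim.

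A separating field gives (6) for every convex combination, which proves necessity.

For sufficiency, fix a unit vector $y$. The functions $\varphi_i(\cdot,y)$ are convex. If no $u$ made them all negative, the theorem of alternatives for convex inequalities would give a convex combination that is nonnegative for all $u$, contradicting (6). So some $u$ works at $y$, and therefore near $y$. By convexity, a partition of unity glues these choices into a separating field $K$. As the modes are even, the odd map $(K(y)-K(-y))/2$ is also a separating field.

Finally, take $\psi$ of the form (1) and put $R=-N\ge0$. If $y$ is outside the range of $R$, then $\inf_u\psi=-\infty$. If $y=R^{1/2}v$ with $v$ in the range of $R$, then
$$\inf_u\psi=-\tfrac14\|v\|^2-v^\top R^{1/2}PR^{1/2}v.$$
So (6) is equivalent to $-R^{1/2}PR^{1/2}<\frac14\mathrm{Id}_d$. The matrix on the left has the same eigenvalues as $NP$. $\square$

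The field above is generally nonlinear. The next result bounds what is lost by insisting on a matrix.

**Proposition 4.1.** Suppose that modes with indices $(P_i,N_i)$, where $P_i\le0$ and $N_i\le0$, can be passivized by one I/O transformation. Then the modes with indices $(P_i/(4d),N_i)$ can be passivized by a static linear one.

*Proof.* Put $R_i=-N_i$ and $W_j=-P_j$. For $R,W\ge0$, the largest eigenvalue of $RW$ is $\|R^{1/2}W^{1/2}\|^2$, and it is monotone in each factor. Theorem 4.1, applied to the midpoint of modes $i$ and $j$, therefore gives $\|R_i^{1/2}W_j^{1/2}\|<1$ for all $i,j$. We may enlarge each $W_j$ slightly so that it is positive definite.

Let $\mathcal B$ be the closed unit ball, and let $\mathcal W$ be the convex hull of the ellipsoids $W_j^{1/2}\mathcal B$. Then $x^\top R_ix<1$ on $\mathcal W$. The theorem of John (1948) for symmetric convex bodies gives $L>0$ with
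$$d^{-1/2}L^{1/2}\mathcal B\subseteq\mathcal W\subseteq L^{1/2}\mathcal B.$$
Hence $W_j\le L$ and $LR_iL<dL$. For $y\ne0$ and $u=-Ly/(2d)$,
$$u^\top y+u^\top R_iu+\frac{y^\top W_iy}{4d}<\Big(-\frac1{2d}+\frac1{4d}+\frac1{4d}\Big)y^\top Ly=0,$$
so this is a linear separating field. $\square$

Section 6 shows that, when $d$ is a power of two, the factor $4d$ cannot be replaced by any number smaller than $d$.

### 4.2 Scalar Sectors

Once the modes are not convex in $u$, local choices of $u$ may fail to glue. This already happens for the non-trivial projective quadratic inequalities of Sharf and Zelazo (2019), which correspond to the modes
$$\varphi_i=a_i\|u\|^2+b_iu^\top y+c_i\|y\|^2,\qquad b_i^2>4a_ic_i. \tag{7}$$
Let $\Gamma=\{k\in\mathbb C:\ a_i|k|^2+b_i\operatorname{Re}k+c_i<0\text{ for all }i\}$.

**Theorem 4.2.** For even $d$, the modes (7) can be passivized by one I/O transformation if and only if $\Gamma\ne\emptyset$. For odd $d$, the condition is $\Gamma\cap\mathbb R\neq\emptyset$. In both cases a static linear transformation suffices.

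For scalar indices $(\rho_i,\nu_i)$ and any $d$, the condition is that some $\kappa\ge0$ satisfies $\nu_i\kappa^2+\kappa+\rho_i>0$ for all $i$. A matrix $T\otimes\mathrm{Id}_d$ then suffices.

*Proof.* Write a separating field as $K(y)=\alpha(y)y+e(y)$ with $e(y)\perp y$. Then $\alpha(y)+\sqrt{-1}\,\|e(y)\|\in\Gamma$ for every unit vector $y$. If $d$ is odd, the tangent field $e$ vanishes somewhere by the hairy ball theorem, so $\Gamma$ contains a real number.

Conversely, a real $k\in\Gamma$ gives the field $K(y)=ky$, for which (4) is a Kronecker product. If $d$ is even, choose a skew-symmetric orthogonal matrix $J$. Then any $k\in\Gamma$ gives the field $K(y)=(\operatorname{Re}k)y+(\operatorname{Im}k)Jy$.

For scalar indices all $b_i$ equal $1$, so $k\in\Gamma$ implies $-|k|\in\Gamma$. Take $\kappa=|k|$. $\square$

**Example 4.1.** Parity matters when faults can reverse signs. With $s=\|u\|^2+\|y\|^2$, consider the four modes $\pm2u^\top y-s/3$ and $\pm(\|u\|^2-\|y\|^2)-s/3$. Here $\sqrt{-1}\in\Gamma$. No real $k$ lies in $\Gamma$, since $(2k)^2+(k^2-1)^2=(k^2+1)^2$. So the modes can be passivized exactly when $d$ is even.

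### 4.3 An Obstruction of Period 24

Let $u,y\in\mathbb H^n$, so that $d=4n$, and put $\langle u,y\rangle=\sum_ju_j\bar y_j$ and $s=\|u\|^2+\|y\|^2$. Let $q_0=\|u\|^2-\|y\|^2$, and let $q_1,\dots,q_4$ be the real coordinates of $2\langle u,y\rangle$. Each $q_l$ has eigenvalues $\pm1$, both of multiplicity $d$. Hence
$$\pm q_l-s/3,\qquad l=0,\dots,4, \tag{8}$$
are ten modes.

We use the following theorem of James (1958). A continuous map $e$ from the unit sphere of $\mathbb H^n$ to itself with $\langle e(y),y\rangle=0$ for all $y$ exists if and only if $24$ divides $n$.

**Theorem 4.3.** The modes (8) can be passivized by one I/O transformation if and only if $24$ divides $n$. No linear transformation passivizes them, for any $n$.

*Proof.* A map $e$ as above is a separating field, since all $q_l$ vanish at $(e(y),y)$. Conversely, a separating field satisfies $\sum_lq_l^2<5s^2/9$ on its graph away from $0$. As
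$$\sum_lq_l^2=s^2-4\big(\|u\|^2\|y\|^2-|\langle u,y\rangle|^2\big),$$
the vector $K(y)-\langle K(y),y\rangle y$ never vanishes on the sphere. Normalizing it gives $e$.

By the same identity, the graph of a linear separating field would be complementary to each subspace $\{(\alpha h,\beta h):h\in\mathbb H^n\}$, where $[\alpha:\beta]\in\mathbb HP^1\cong\mathbb S^4$. Projecting along the graph would trivialize the real vector bundle formed by these subspaces. But this bundle is the sum of $n$ quaternionic Hopf bundles, and its first Pontryagin class is $2n$ times a generator of $H^4(\mathbb S^4;\mathbb Z)$. $\square$

## 5 Undecidability for Matrix-Valued Indices

We now show that the tests of Section 4 have no general counterpart. We rely on the following result.

**Extension theorem** [Čadek et al. (2014), Theorem 1.1(a), $k=2$]. *For a fixed triangulation of $\mathbb S^2$, no algorithm decides the following problem. Given finite simplicial complexes $A\subseteq X$ with $\dim X=4$, and a simplicial map $f:A\to\mathbb S^2$, does $f$ extend to a continuous map $X\to\mathbb S^2$?*

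The reduction builds on Example 4.1. A four-channel plant with an unknown real gain can be handled by multiplying by an imaginary unit quaternion, that is, by choosing a point of $\mathbb S^2$. We arrange for the output to reveal a point $x\in X$, so that the field must make this choice continuously over $X$. Further plants constrain the choice over $A$.

### 5.1 Encoding the Extension Problem by Cones

By Steinitz's theorem, we may identify the triangulated sphere with the boundary of a convex polytope $Q\subset\operatorname{Im}\mathbb H\cong\mathbb R^3$, with rational vertices and with $0$ in its interior. For each simplex $\tau$ of $A$, the set $f(\tau)$ is then a proper face of $Q$.

Place the vertices of $X$ at the points $(1,t,\dots,t^9)$, for distinct integers $t$. Any ten of these points are linearly independent. This embeds $X$ in $\{x\in\mathbb R^{10}:x_1=1\}$, which we regard as a subset of $\mathbb H^{10}$. Choose a rational $\varepsilon>0$ such that simplices of $X$ lying within distance $2\varepsilon$ of a common point always have a nonempty intersection. Such an $\varepsilon$ exists by compactness, and can be found using Tarski's theorem.

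We define two cones of pairs $(u,y)\in\mathbb H\times\mathbb H^{10}$.

*The cone of plants.* Let $B(x)=\{-cf(x):c\ge0\}$ for $x\in A$, and $B(x)=\{0\}$ for $x\in X\setminus A$. Let $\mathcal F$ be the union of the four-dimensional real subspaces
$$V(x,a,b)=\{(aq,\ bxq):q\in\mathbb H\}$$
over all $x\in X$, $a\in\mathbb H$ and $b\ge0$ with $|a|^2+b^2=1$ and $\operatorname{Im}a\in B(x)$. The parameter set is compact and $\|(aq,bxq)\|\ge|q|$, so $\mathcal F$ is closed.

*The cone of controllers.* For $y_1\ne0$, let $\xi(y)=\operatorname{Re}(yy_1^{-1})\in\mathbb R^{10}$. Note that $\xi(xq)=x$ for $x\in X$ and $q\ne0$. Let $\mathcal Z$ consist of the pairs $(gy_1,y)$ with $g\in Q$ that satisfy, when $y_1\neq0$:

- (Z1) if $\operatorname{dist}(\xi(y),X)<\varepsilon$, then $g\in\partial Q$;
- (Z2) if $\operatorname{dist}(\xi(y),\tau)<\varepsilon$ for a simplex $\tau$ of $A$, then $g\in f(\tau)$.

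The premises are open conditions, the conclusions are closed, and $Q$ is compact. Hence $\mathcal Z$ is closed. Both cones are semialgebraic, with rational descriptions computable from $(X,A,f)$.

**Proposition 5.1.**

- i) $\mathcal F\cap\mathcal Z=\{0\}$.
- ii) If $f$ extends to $X$, there is a continuous, odd, homogeneous map $k:\mathbb H^{10}\to\mathbb H$ with $(k(y),y)\in\mathcal Z$ for all $y$.
- iii) If a continuous map $k:X\to\mathbb H$ satisfies $(k(x),x)\notin\mathcal F$ for all $x\in X$, then $f$ extends to $X$.

*Proof.* i) Let $(u,y)=(aq,bxq)\in V(x,a,b)$ lie in $\mathcal Z$. If $bq=0$, then $y=0$, and so $u=0$. Otherwise $y_1=bq$, $\xi(y)=x$ and $g=a/b$. By (Z1), $g$ is a nonzero imaginary quaternion. Since $\operatorname{Im}a\in B(x)$, we get $x\in A$ and $g=-cf(x)$ with $c>0$. By (Z2), $g$ and $f(x)$ lie in a common proper face of $Q$. That face then contains $0$, which is impossible.

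ii) Let $\bar f:X\to\partial Q$ extend $f$, and let $X_\varepsilon$ be the closed $\varepsilon$-neighborhood of $X$ in $\mathbb R^{10}$. Cover $X_\varepsilon$ by finitely many open $\varepsilon$-balls with centers $p_l\in X_\varepsilon$, and take a subordinate partition of unity $\theta_l$. Let $r_l$ be a common point of all simplices within distance $2\varepsilon$ of $p_l$, and put $r(x)=\sum_l\theta_l(x)r_l$.

If $\operatorname{dist}(x,\tau)\le\varepsilon$ and $\theta_l(x)>0$, then $r_l\in\tau$. Thus $r$ maps the $\varepsilon$-neighborhood of each simplex into that simplex, and in particular maps $X_\varepsilon$ into $X$. By Tietze's theorem and the convexity of $Q$, the map $\bar f\circ r$ extends to a continuous map $g:\mathbb R^{10}\to Q$.

Define $k(y)=g(\xi(y))\,y_1$ when $y_1\ne0$, and $k(y)=0$ otherwise. This map is continuous because $Q$ is bounded. It is odd and homogeneous because $\xi(cy)=\xi(y)$ for real $c\neq0$. Conditions (Z1) and (Z2) follow from the property of $r$.

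iii) Let $g(x)=\operatorname{Im}k(x)$. If $g(x)\in B(x)$, then $(k(x),x)\in V(x,k(x)/c,1/c)$ with $c=\sqrt{1+|k(x)|^2}$, contrary to the assumption. So $g$ never vanishes on $X$, and for $x\in A$ the segment from $g(x)$ to $f(x)$ misses $0$. Projecting $g$ radially onto $\partial Q$ gives a map $X\to\partial Q$ whose restriction to $A$ is homotopic to $f$. By the homotopy extension property of $(X,A)$, $f$ extends. $\square$

The cone $\mathcal Z$ does not depend on the unknown extension. This allows us to replace the continuum of plants by finitely many quadratic forms in a computable way.

**Proposition 5.2.** From $(X,A,f)$ one can compute rational quadratic forms $\chi_1,\dots,\chi_m$ on $\mathbb H\times\mathbb H^{10}$, each of signature $(4,40)$, and a rational $\delta\in(0,1)$, such that

- i) each $\chi_i$ is negative on $\mathcal Z\setminus\{0\}$;
- ii) $\max_i\chi_i(u,y')\ge0$ whenever $(u,y)\in\mathcal F$ and $\|y'-y\|\le\delta\|y\|$.

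*Proof.* Let $\Pi$ be the orthogonal projection onto one of the subspaces $V=V(x,a,b)$. The closed cone $\mathcal Z$ meets $V$ only at $0$. So for large $C$, the form $\|\Pi p\|^2-C\|p-\Pi p\|^2$ in the variable $p=(u,y)$ is negative on $\mathcal Z\setminus\{0\}$. It is positive definite on $V$ and has signature $(4,40)$. All three properties survive a small perturbation, so we may make the form rational.

The unit vectors of $\mathcal F$ form a compact set. Hence finitely many of these forms satisfy $\max_i\chi_i>0$ on $\mathcal F\setminus\{0\}$, and uniform continuity gives $\delta$. Thus suitable data exist.

The required properties of a candidate $(\chi_1,\dots,\chi_m,\delta)$ are first-order statements with rational coefficients. We enumerate all candidates and test each by Tarski's theorem until one passes. $\square$

### 5.2 From Cones to Passivity Indices

The forms $\chi_i$ have unequal input and output dimensions, and their cross terms are not of the type (1). To correct both, we add inputs and use one extra mode to force them to carry a copy of $-y$.

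Take the input $U=(v,u)$ and the output $Y=(y,w)$, with $v,y\in\mathbb H^{10}$ and $u,w\in\mathbb H$. Then $d=44$ and $U^\top Y=v^\top y+u^\top w$. For a positive integer $\Lambda$, define
$$\begin{aligned}\varphi_0&=U^\top Y+\tfrac12\|v\|^2+\tfrac12(1-\delta^2)\|y\|^2-\Lambda\|w\|^2,\\ \varphi_i&=U^\top Y+\Lambda\,\chi_i(u,-v)+2\|y\|^2-\Lambda\|w\|^2,\qquad i=1,\dots,m.\end{aligned} \tag{9}$$
Each of these has the form (1) with rational $P$ and $N$.

**Proposition 5.3.** One can compute $\Lambda$ such that all the forms (9) have signature $(44,44)$, and are negative whenever $v=-y$, $(u,y)\in\mathcal Z$ and $Y\ne0$.

*Proof.* We have
$$\varphi_0=\tfrac12\|v+y\|^2-\tfrac12\delta^2\|y\|^2+(u-\Lambda w)^\top w, \tag{10}$$
which has signature $(44,44)$. For $i\ge1$, the $Y$-block of $\varphi_i$ is $\Delta=\operatorname{diag}(2\,\mathrm{Id}_{40},-\Lambda\,\mathrm{Id}_4)$, of signature $(40,4)$. Its Schur complement is the form $\Lambda\chi_i(u,-v)-\frac14U^\top\Delta^{-1}U$, which has signature $(4,40)$ for large $\Lambda$. The two signatures add up to $(44,44)$.

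On $\mathcal Z$ we have $\|u\|\le c\|y\|$ and $\chi_i(u,y)\le-\eta\|y\|^2$, for some $c,\eta>0$. For $v=-y$ this gives
$$\begin{aligned}\varphi_0&\le-\tfrac12\delta^2\|y\|^2+c\|y\|\|w\|-\Lambda\|w\|^2,\\ \varphi_i&\le(1-\Lambda\eta)\|y\|^2+c\|y\|\|w\|-\Lambda\|w\|^2.\end{aligned}$$
For large $\Lambda$, both right-hand sides are negative whenever $Y\neq0$. A suitable $\Lambda$ is found by testing $\Lambda=1,2,\dots$ with Tarski's theorem. $\square$

These propositions combine to give our main result.

**Theorem 5.1.** Fix $d\ge44$. No algorithm decides, given finitely many modes with rational matrix-valued indices $(P_i,N_i)$ of size $d\times d$, whether one I/O transformation passivizes them. The same holds for stabilization by a controller (3).

*Proof.* Let $d=44$. From $(X,A,f)$ we compute the modes (9). By Theorem 3.1 and the extension theorem, it suffices to show that they have a separating field if and only if $f$ extends.

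If $f$ extends, take $k$ from Proposition 5.1 ii). By Proposition 5.3, $K(y,w)=(-y,k(y))$ is a separating field, and it is odd.

Conversely, let $K$ be a separating field. For $x\in X$, write $K(x,0)=(v(x),k(x))$. By (10), the inequality $\varphi_0<0$ reads
$$\|v(x)+x\|<\delta\|x\|.$$
As $\delta<1$, this gives $v(x)^\top x+2\|x\|^2>0$. The inequalities $\varphi_i<0$ then force $\chi_i(k(x),-v(x))<0$ for all $i\ge1$. By Proposition 5.2 ii) with $y=x$ and $y'=-v(x)$, we get $(k(x),x)\notin\mathcal F$. Since $k$ is continuous, Proposition 5.1 iii) shows that $f$ extends.

For $d>44$, append channels $(U',Y')$ and add $U'^\top Y'$ to every mode. A separating field for the old modes extends by $U'=-Y'$. A separating field for the new modes gives one for the old modes by restriction to $Y'=0$. $\square$

**Remark 5.1.** By the Weierstrass theorem, a separating field, if one exists, can be taken to be polynomial on the sphere. For each fixed degree, existence is decidable by Tarski's theorem. In particular, passivation by a linear transformation is decidable. Theorem 5.1 therefore implies that, for $d\ge44$, no computable function of the indices bounds the degree that is needed. In contrast, Theorems 4.1 and 4.2 make the problem decidable when all $N_i\le0$, and when all indices are scalar.

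## 6 Case Study: A Network of Agents with Channel Faults

Let $d$ be a power of two, and let $h_1,\dots,h_d$ be the columns of an orthogonal Hadamard matrix, whose entries are $\pm d^{-1/2}$. For $a,b>0$, consider agents that switch among the $2d$ modes
$$u^\top y+a\,u_i^2\quad(i=1,\dots,d),\qquad u^\top y+b\,(h_j^\top y)^2\quad(j=1,\dots,d). \tag{11}$$
In a fault of the first kind, one input channel becomes passive-short. In a fault of the second kind, the shortage lies in an output pattern spread over all channels.

**Proposition 6.1.** The modes (11) can be passivized by one I/O transformation if and only if $ab<d$. They can be passivized by a linear one, static or dynamic, if and only if $ab<1$.

*Proof.* Consider a convex combination that puts total weight $\theta$ on faults of the first kind. The product in Theorem 4.1 has nonnegative eigenvalues and trace $\theta(1-\theta)ab/d\le ab/(4d)$. The midpoint of one mode of each kind has the eigenvalue $ab/(4d)$. This proves the first claim.

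Let $K(y)=-Ly$ be a linear separating field, and let $L_s$ be the symmetric part of $L$. The modes of the second kind give $L_s>b\,h_jh_j^\top$. Hence $h_j^\top L_s^{-1}h_j<1/b$ for all $j$, and $\operatorname{tr}L_s^{-1}<d/b$. The $i$-th mode of the first kind, evaluated at the $i$-th coordinate vector, gives $L_{ii}<1/a$. Hence $\operatorname{tr}L_s<d/a$. Since $\operatorname{tr}L_s\cdot\operatorname{tr}L_s^{-1}\ge d^2$, we get $ab<1$. Conversely, $L=\kappa\,\mathrm{Id}_d$ works when $b<\kappa<1/a$. $\square$

For $ab<d$ the field can be written explicitly. Choose $p>1$ and $\kappa$ with $b\,d^{1-2/p}<\kappa<1/a$, and set
$$K_i(y)=-\kappa\,\|y\|_p^{2-p}\,|y_i|^{p-1}\operatorname{sgn}y_i.$$
Then $K(y)^\top y=-\kappa\|y\|_p^2$, while $K_i(y)^2\le\kappa^2\|y\|_p^2$ and $(h_j^\top y)^2\le d^{1-2/p}\|y\|_p^2$. So $K$ is a separating field.

Now let every agent apply (4) with a smoothed version of this field and $\rho_\star=\nu_\star=1/4$. Couple the transformed agents over any graph with incidence matrix $\mathcal E$, through passive edge controllers with input $\zeta=(\mathcal E^\top\otimes\mathrm{Id}_d)\tilde y$ and output $\mu$, by setting $\tilde u=-(\mathcal E\otimes\mathrm{Id}_d)\mu$. The terms $\tilde u^\top\tilde y$ and $\zeta^\top\mu$ cancel when the dissipation inequalities are summed. Thus
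$$\int_0^t\big(\|\tilde u\|^2+\|\tilde y\|^2\big)\,dt\le4S_{\rm tot}(0)$$
along every trajectory, where $S_{\rm tot}$ is the sum of all storage functions. Each original output is a fixed linear combination of the corresponding transformed signals. The outputs are therefore square integrable for every graph and every pattern of faults.

## 7 Conclusions

We characterized the finite families of quadratic supply rates that one nondegenerate, locally Lipschitz transformation can passivize. Within this class, dynamics and time variation do not enlarge the set of passivizable families, while nonlinearity does. The resulting condition is explicit for input passive-short modes and for scalar sectors, and it is undecidable for matrix-valued indices on $44$ or more channels.

The results concern a single equilibrium, and they do not cover controllers with discontinuous switching logic. The threshold $44$ was not optimized, and the number of modes in the reduction is unbounded. It remains open whether the problem is decidable for a fixed number of modes, and what the smallest undecidable dimension is.
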